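# The Price of Unknown Arrival Rates in Multihop Packet Scheduling with End-to-End Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsanikidis and Ghaderi showed that i.i.d. packets with end-to-end deadlines can be scheduled near-optimally in any multihop network whose link capacities are logarithmic in the route length. With known arrival rates, this holds at every time horizon. With unknown rates, their guarantee needs a long horizon. We show that some condition on the horizon is unavoidable, and we determine its cost. Consider independent Bernoulli arrivals, deadlines at most $d\to\infty$, and a horizon $T\sim\theta d$, where $\theta>0$ is not an integer. If the minimum capacity is $\omega(\log d)$ and $d^{o(1)}$, the best approximation ratio attainable on all networks without knowing the rates converges to exactly $\lceil\theta\rceil/(\lceil\theta\rceil+1)$. The ratio stays bounded away from one at every capacity $o(d)$, and tends to one at capacity $\omega(d\log d)$. The hard networks have equal capacities, unit weights, and size exponential in $d$. We also show that horizon $d/\epsilon$ suffices for ratio $1-O(\epsilon)$ at capacity $O(\epsilon^{-2}\log(d/\epsilon))$, regardless of the number of flows and their rates.

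## 1 Introduction

A network that carries real-time traffic must choose routes and transmission times before it sees future packets. Against worst-case traffic, the best approximation ratio vanishes as routes become long [2]. Tsanikidis and Ghaderi [1] showed that stochastic traffic is much easier. For independent Bernoulli or Binomial arrivals on routes of at most $L$ links, capacity $O(\epsilon^{-2}\log(L/\epsilon))$ suffices to earn a $1-O(\epsilon)$ fraction of the expected offline optimum.

When the arrival rates are known, this guarantee holds for every horizon $T$ [1, Theorem 4]. When they must be learned, it requires [1, Theorem 2]

$$T=\Omega\Big(\frac{a_{\max}^2}{\lambda_{\min}^2\epsilon^2}\log\frac J\epsilon+\frac{d_{\max}^2}{\epsilon}\log\frac1\epsilon\Big).\tag{1}$$

Here $J$ is the number of packet types, $\lambda_{\min}$ is the smallest rate, $a_{\max}$ bounds the arrivals of one type in one slot, and $d_{\max}$ is the largest deadline.

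Classical online packing needs no such condition. There, logarithmic capacity suffices for unknown i.i.d. requests however few they are [6]. This raises a question: *can the rates be learned at no cost under end-to-end deadlines as well, and if not, what is the exact cost?*

We show that the cost is a staircase function of $T/d_{\max}$. For a horizon just below $kd_{\max}$, a scheduler that must learn the rates can be forced to lose a $1/(k+1)$ fraction of the optimum, at capacities where a scheduler that knows them loses almost nothing. A matching algorithm shows that this fraction is exact.

### 1.1 Related Work

The closest work falls into three groups.

**Multihop networks.** Worst-case traffic is studied in [2, 3]. Singh and Kumar [4] treat stochastic traffic under average capacity constraints. We use the model of [1], which has strict capacities and a finite horizon. We know of no earlier lower bound in this model that separates known from unknown rates.

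**Online stochastic programming.** For online packing with $m$ resources and requests in random order, capacity $\Omega(\epsilon^{-2}\log m)$ is necessary for ratio $1-\epsilon$ [5]. Kesselheim et al. [6] match this bound, with $m$ replaced by the number of resources that one option uses. For reusable resources and an unknown distribution, Zhang and Cheung [7] obtain near-optimality at large capacities and long horizons. In our setting, unknown rates can raise the required capacity from logarithmic to linear in $d_{\max}$.

**Allocation from samples.** Using random-order algorithms to obtain sample-based ones goes back to Azar, Kleinberg and Weinberg [8]. Ghuge, Singla and Wang [9] obtain near-optimal allocation at large capacities from one sample per request. Our algorithm belongs to this line of work and uses [6] as a black box.

Faw, Singla and Wang [10] prove a capacity lower bound of order $\log m/(p\epsilon^2)$ when a $p$-fraction of an adversarial input is revealed in advance. One slot of our traffic resembles a $1/T$-fraction sample, but that bound does not transfer, because all our slots have the same law. Indeed, Theorem 2(c) shows that one slot suffices at logarithmic capacity when deadlines leave no slack.

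### 1.2 Contributions

All results are for independent Bernoulli arrivals.

**A Lower Bound for Unknown Rates.** For every fixed $k$, we construct networks with $d_{\max}\approx T/k$ and capacity $T^{o(1)}$ on which no algorithm beats $k/(k+1)+o(1)$ without knowing the rates. A loss of nearly $1/(2k+2)$ remains when the capacity is a small constant multiple of $d_{\max}$. The algorithm may be centralized, randomized and computationally unbounded.

**Learning from One Slot.** At the same order of capacity as in [1], we replace (1) by $T\ge d_{\max}/\epsilon$. The algorithm learns only from the first slot.

**The Exact Ratio.** A variant of that algorithm matches the lower bound. This determines the optimal ratio when $T/d_{\max}$ tends to a non-integer and the capacity is $\omega(\log d_{\max})$ and $d_{\max}^{o(1)}$.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. Intervals of slots or hops contain only integers.

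## 2 Model and Definitions

A *network* consists of a directed graph, integer link capacities $C_\ell\ge C_{\min}$, and a finite list of packet types. Type $j$ has a source $s_j$, a destination $z_j$, a deadline $d_j\le d_{\max}$ and a weight $w_j\ge0$.

A type-$j$ packet that arrives in slot $t$ may cross one link or wait in each of the slots $t,\dots,t+d_j$. It earns $w_j$ if it reaches $z_j$ in that time, and it may be dropped anywhere. Link $\ell$ carries at most $C_\ell$ packets per slot.

A *route-schedule* specifies a packet's links and the ages at which it crosses them. A cycle can be replaced by waiting, so simple paths suffice. Let $L\le d_{\max}+1$ bound the length of those that meet the deadline. The *slack* of type $j$ is $d_j+1-\mathrm{dist}(s_j,z_j)$, and $\sigma$ denotes the largest slack.

Packets arrive during $T$ consecutive slots. The numbers of arrivals $a_j^t$ are independent Bernoulli variables with means $\lambda_j$. Several types may have the same parameters, so Binomial arrivals with a known number of trials are included. Let $W(T)$ be the expected reward of the optimal offline schedule.

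**Definition 1.** A *learner* is an online algorithm that knows the network and $T$, but not the rates. It has *ratio* $\gamma$ on the network if its expected reward is at least $\gamma W(T)$ for every rate vector. Let $R(T,d,C)$ be the infimum, over networks with $d_{\max}\le d$ and $C_{\min}\ge C$, of the supremum of the ratios of all learners.

## 3 Algorithms and Main Results

We first state the lower bound, then the algorithm, and then the ratio that they determine together.

### 3.1 Lower Bound

**Theorem 1.** *Fix integers $k\ge1$, $K\ge2$ and a real $\eta>0$, and put $q=2^{K-1}-1$. There is a constant $\Lambda$ such that, for all positive integers $T,C$ with $C\ge\ln T$ and $T\ge\Lambda C^q$, some network has the following properties. All capacities equal $C$, all weights equal one, $d_{\max}\le(1+\eta)T/k$, $\sigma\le\Lambda C^q$, and no learner has ratio greater than*

$$\frac{k+1/K}{k+1}+\eta .$$

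**Remark 1.** For $K=2$ we have $q=1$, so the capacity may be linear in the horizon and in the slack. Larger $K$ brings the bound down towards $k/(k+1)$.

**Remark 2.** The construction uses types of rate zero, but this is inessential. Expected rewards are continuous in the rates, so a ratio that holds for all positive rate vectors holds for all rate vectors.

### 3.2 Algorithm 1: Scheduling by Rehearsal

We use the following result as a black box.

**Lemma 1** ([6, Theorem 3]). *A known number of requests is presented in uniformly random order. Each offers finitely many options with nonnegative profits. An option uses at most $\Delta$ resources and at most $\kappa$ units of each. Every resource has a known budget of at least $B$. There is an online algorithm* PACK *that selects at most one option per request, never exceeds a budget, and earns in expectation a $1-O(\sqrt{\kappa\ln(2\Delta)/B})$ fraction of the optimum.*

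Number the arrival slots $1,\dots,T$. Given an integer $H\ge1$, put $S=\lceil T/H\rceil$. We create a request $(j,s)$ for each type $j$ and each $s\in[S]$. It is responsible for the at most $H$ slots $t\in[S,T]$ with $t\equiv s\pmod S$.

A *plan* for this request assigns to each of those slots either a route-schedule or rejection. The resources are the (link, slot) pairs. The profit and resource use of a plan are computed as if a type-$j$ packet arrived in every one of its slots.

> **Algorithm 1** (parameters $H$ and $\epsilon$)
>
> 1. Reject all packets that arrive before slot $S$.
> 2. In slot $S$, run PACK on the requests in random order, with budgets $(1-\epsilon)C_\ell$. At request $(j,s)$, offer all its plans and record the selected plan $\pi_{j,s}$, which may be empty. If $a_j^s=0$, keep this record, but undo the step and give PACK an empty request instead.
> 3. Send each type-$j$ packet arriving in a slot $t\ge S$ according to $\pi_{j,s}$, where $s\equiv t\pmod S$.
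> 4. At an overloaded link, forward the heaviest packets and drop the rest.

We call line 2 the *rehearsal*. The *stationary variant* has $S=1$ and allows only plans that repeat one route-schedule in all $T$ slots. Its resources are the links, and a plan uses one unit of each link on its route.

**Theorem 2.** *There is an absolute constant $c$ such that the following ratios are attained by learners, for every network, every $T$ and every $\epsilon\in(0,1/2)$.*

*(a) Ratio $(1-\epsilon)\frac{T}{T+d_{\max}}$, if $C_{\min}\ge c\,\epsilon^{-2}\ln(L/\epsilon)$.*

*(b) Ratio $(1-\epsilon)\frac k{k+1}$, if $C_{\min}\ge cH\epsilon^{-2}\ln(LH/\epsilon)$ and $(1-\frac{k+1}H)T\ge(k-1)d_{\max}$, where $k,H\ge1$ are integers.*

*(c) Ratio $1-\epsilon$, if $C_{\min}\ge c\min\{T,\sigma+1\}\,\epsilon^{-2}\ln(LT/\epsilon)$.*

**Remark 3.** By Theorem 1 with $k=1$ and $K=2$, the factor $\min\{T,\sigma+1\}$ in (c) is optimal up to the logarithm, for every fixed $\epsilon<1/4$.

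### 3.3 The Optimal Ratio

**Theorem 3.** *Let $\theta>0$ be a non-integer and $k=\lceil\theta\rceil$. Suppose that $d\to\infty$, $T/d\to\theta$ and $C/\ln d\to\infty$.*

*(a) If $C=d^{o(1)}$, then $R(T,d,C)\to\frac k{k+1}$.*

*(b) If $C=o(d)$, then $\frac k{k+1}-o(1)\le R(T,d,C)\le\frac{2k+1}{2k+2}+o(1)$.*

*(c) If $C/(d\ln d)\to\infty$, then $R(T,d,C)\to1$.*

**Remark 4.** With known rates, the ratio tends to one in all three cases [1, Theorem 4]. In case (a), ratio $1-\epsilon$ is attainable for $\theta>1/\epsilon-1$ and unattainable for $\theta<1/\epsilon-2$. Thus $d_{\max}/\epsilon$ is the correct replacement for (1) in this regime, including its leading constant as $\epsilon\to0$.

## 4 Proofs of Main Theorems

### 4.1 Proof of Theorem 1

The network has $K$ *tracks*, and a full batch of packets occupies a track for about $T/k$ slots. An offline schedule fits $k+1$ batches on each track. It sends a batch of class $A$ at once on all tracks, followed on track $i$ by $k$ batches of class $B_i$.

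On each track $i\ge1$, the end of an $A$-route interlocks with the beginnings of the $B_i$-routes in a hidden pattern. An $A$-packet must choose its whole route on arrival. The patterns on different tracks take very different times to learn. Whenever an $A$-packet leaves, it is too late for the quickly learned tracks and too early for the slowly learned ones, with at most one track in between.

The proof has four steps. Step 1 builds a random instance and Step 2 schedules it offline. Step 3 places tolls on the links, and Step 4 shows that almost every packet delivered by a learner pays almost one unit. The last two steps are a weak-duality argument.

**Step 1. The instance.** Let $M$ be a large integer. In this subsection, $o(1)$ refers to $M\to\infty$ with $k$ and $K$ fixed, uniformly in $T$ and $C$. Put $Z_0=K$, and for $1\le i<K$ put

$$b_i=M^2Z_{i-1},\qquad p_i=\frac1{M^3b_iZ_{i-1}},\qquad \sigma_i=\frac{MC}{p_i},\qquad Z_i=M^8\sigma_i .$$

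Then $Z_i=M^{14}CZ_{i-1}^2$ is a multiple of both $b_i$ and $K$. The largest of these numbers is $Z:=Z_{K-1}=(M^{14}C)^qK^{q+1}$. We take $\Lambda=M^{14q+1}K^{q+1}$, so that $T\ge MZ$.

Let $m$ be the least multiple of $K$ with $km\ge T+Z$, and let $P=km-T+2$. Then

$$m=(1+o(1))T/k,\qquad Z+2\le P\le2Z,\qquad Z=o(m).$$

It is convenient here to number the arrival slots $-1,0,\dots,T-2$.

*The graph.* We use a wrapped butterfly [11] with $N=2m$ levels. Its nodes are the pairs $(h,x)\in\mathbb Z_N\times\mathbb Z_{2K}^N$, and $n$ denotes their number. For each *letter* $\xi\in\mathbb Z_{2K}$, there is a link from $(h,x)$ to $(h+1,x+\xi e_h)$, where $e_h$ is the $h$-th unit vector.

For $0\le i<K$, the links with letter $i$ form *track $i$*, and those with letter $K+i$ form *siding $i$*. A *switch* is a set of $2K$ nodes at one level $h$ that differ only in coordinate $h$. Two standard facts follow directly from the definition.

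- **(F1)** Two nodes are joined by at most one walk with fewer than $N$ links. Such a walk visits each switch at most once.
- **(F2)** If every switch selects a letter, moving each node along the letter selected by its switch is a bijection on the nodes.

*The hidden pattern.* For $i\ge1$, split $[0,Z_i)$ into consecutive blocks of length $b_i$. An *$i$-cell* is a pair of a switch and a block, and cells for different $i$ are distinct. Write $[U,\tau]_i$ for the cell of switch $U$ and the block containing $\tau$.

Each cell is independently *marked* with probability $1/M$. Each marked cell is independently a *trap* with probability $1/M$, and a *gap* otherwise. For $0\le i<K$ and $0\le\tau<m$, define

$$g_i(U,\tau)=\begin{cases}K+i&\text{if $i\ge1$, $\tau<Z_i$, and $[U,\tau]_i$ is a gap,}\\ i&\text{otherwise.}\end{cases}$$

*Class $B_i$.* The *$B_i$-route* from a node $v$ begins with a *prefix* of $P$ links on siding $i$. It then makes *main hops* $\tau=0,\dots,m-1$, where hop $\tau$ leaves its switch $U$ on letter $g_i(U,\tau)$. For $i\ge1$ and $\tau<Z_i$, we say that the route *consults* $[U,\tau]_i$.

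For $i=0$, each node $v$ has $C$ types of rate one and slack zero, destined for the end of its route. For $i\ge1$, each $v$ has one type of slack $\sigma_i$ for every destination at distance $P+m$. The type destined for the end of the $B_i$-route has rate $p_i$, and the others have rate zero. By (F1), every delivered $B_i$-packet follows its $B_i$-route.

We generate these arrivals from Bernoulli($p_i$) indicators, one for each node and slot, that are independent of the cells.

*Class $A$.* For a *phase* $\phi\in\mathbb Z_K$, let $\iota(\tau)=(\phi+\tau)\bmod K$. A walk of $m+Z$ links is *$\phi$-admissible* if it satisfies three conditions.

1. In its *body*, hop $\tau\in[0,m)$ uses track $\iota(\tau)$.
2. In its *tail*, hop $m+\tau$ uses track $\iota(\tau)$ or siding $\iota(\tau)$, for $\tau\in[0,Z)$.
3. For each $i\ge1$, there are at least $(1-2/M)Z_i/(KM)$ values $\tau<Z_i$ for which hop $m+\tau$ uses track $i$ and leaves a switch $U$ with $[U,\tau]_i$ marked.

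For each node $z$ and phase $\phi$, add a source with a link to the first node of every $\phi$-admissible walk ending at $z$. Omit the source if there is no such walk. Each source has $C$ types of rate one, with destination $z$ and slack zero.

An $A$-packet that arrives in slot $a-1$ has *start* $a\in[0,T)$. To be delivered, it must leave its source on arrival. By (F1), this choice fixes its entire walk, and hop $\tau$ occurs in slot $a+\tau$.

All links have capacity $C$ and all weights are one. We have $\sigma\le Z\le\Lambda C^q$, and $d_{\max}\le m+3Z\le(1+\eta)T/k$ for large $M$. *The network depends only on the marks. Which marked cells are traps affects only the rates.*

We will use one Chernoff bound repeatedly. Suppose each of $\nu$ indicators equals one with conditional probability at least $\rho$ given its predecessors, and $\nu\rho\ge Z_i/(2KM^2)$ for some $i\ge1$. Their sum $X$ satisfies

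$$\Pr[X<(1-1/M)\nu\rho]\le e^{-Z_i/(4KM^4)}\le e^{-M^2\sigma_i}.\tag{2}$$

Note that $\sigma_i\ge MC\ge M\ln T$.

**Step 2. The offline schedule.**

**Lemma 2.** *Averaged over the cells, $W(T)\ge(1-o(1))(k+1)KnC$.*

*Proof.* For each $r\in[k]$ and each $i$, release batch $r$ of class $B_i$ in slot $rm-P\le T-2$. The batch contains up to $C$ packets from every node, and they move without further waiting.

For $i=0$, use the packets that have just arrived. For $i\ge1$, use packets from the most recent $\sigma_i$ slots. These windows are disjoint and lie inside the horizon. Each consists of $C$ runs of $M/p_i$ slots, and each run contains an arrival at a given node with probability at least $1-e^{-M}$. So the batches contain $(1-o(1))kKnC$ packets in expectation.

By (F2), packets of one batch from different nodes never share a link in the same slot. Batch $r$ makes its main hops in $[rm,(r+1)m)$. During the last $P$ of these slots it is on track $i$, because $m-P\ge Z$, while the prefix of batch $r+1$ is on siding $i$. Different classes use different letters. Hence the batches fit together.

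Next, for each node and phase, follow the body and then this tail: hop $m+\tau$ uses whichever of the letters $\iota(\tau)$ and $K+\iota(\tau)$ differs from $g_{\iota(\tau)}(U,\tau)$. By (F2), the $n$ walks of one phase occupy distinct nodes at every step, including the last. Different phases use different letters at every step.

Give all these walks start zero. Their bodies avoid the prefixes of batch 1, which are on sidings. Their tails avoid the main hops of batch 1 by construction, and they end before batch 2 is released.

For each $i\ge1$, such a walk meets $Z_i/K$ fresh $i$-cells at the hops $m+\tau$ with $\tau<Z_i$ and $\iota(\tau)=i$. Each cell is a gap with probability $(1-1/M)/M$, and then the walk uses track $i$. By (2), the walk is admissible with probability $1-o(1)$. In that case, send along it the $C$ packets that arrive at its source in slot $-1$. This adds $(1-o(1))KnC$ packets in expectation. ∎

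**Step 3. The tolls.** Call an $i$-cell *exposed* if it is consulted by the route of a $B_i$-packet that arrives in the first $Z_{i-1}$ arrival slots. By (F2), at most $2Kb_i$ routes consult any one cell. Hence

$$\Pr[\text{a given $i$-cell is exposed}]\le 2Kb_iZ_{i-1}p_i=2K/M^3 .$$

The *$i$-toll slots* are the slots $rm+\tau$ with $r\in[k]$ and $0\le\tau<Z_i$. A packet pays the following amounts when it crosses a link.

- **(T1)** In a $0$-toll slot, every link of track $0$ costs $1/K$.
- **(T2)** For $i\ge1$, in the $i$-toll slot $rm+\tau$, a link of track $i$ that leaves switch $U$ costs $M^2/Z_i$ if $[U,\tau]_i$ is a trap or is exposed.
- **(T3)** In slot $Z$, every link of every track costs $1/K$.

Each track has $n$ links. So the tolls (T1) sum to $kn$ and the tolls (T3) sum to $n$. For each $i\ge1$, the tolls (T2) sum to at most $kn(1+2K/M)$ in expectation. Each toll is paid at most $C$ times, so every schedule satisfies

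$$\mathbb E[\text{total payment}]\le(1+o(1))(kK+1)nC.\tag{3}$$

We also need the following fact, which holds because an interval of length $m$ contains each residue modulo $m$ once.

- **(F3)** If $Z_i\le s\le km$, then $[s,s+m)$ contains exactly one $i$-toll slot $rm+\tau$ for each $\tau\in[0,Z_i)$. These slots form at most two intervals.

**Step 4. Delivered packets pay.** Fix a learner for each configuration of the marks. Expectations are over the cells, the arrivals and the learner's coins.

**Lemma 3.** *Apart from $o(nC)$ packets in expectation, every delivered packet of the classes $B_i$ pays at least $1-o(1)$.*

*Proof.* For a packet that arrives in slot $t$, put $s=t+P$. Then $Z\le s\le km$, so (F3) applies. A $B_0$-packet is on track $0$ throughout $[s,s+m)$ and pays one under (T1).

Let $i\ge1$. The main hops occupy all but $\sigma_i$ slots of $[s,s+m+\sigma_i)$. They therefore occupy at least $Z_i-\sigma_i$ of the $i$-toll slots in $[s,s+m)$.

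The packet's *timetable* records which main hop it makes in each of these toll slots. It is determined by the unused toll slots and by the index of the first hop in each of the two intervals of (F3). For a given $s$, the number of timetables is at most

$$m^2\sum_{u\le\sigma_i}\binom{Z_i}{u}\le m^2(eM^8)^{\sigma_i}.$$

Fix a source node, an arrival slot and a timetable. Follow the route, revealing the $i$-cells of each switch on reaching it. By (F1), these cells are fresh.

Main hop $\tau$, made from switch $U$ in slot $rm+\tau'$, pays if $[U,\tau']_i$ is a trap and $g_i(U,\tau)=i$. If $\tau\ge Z_i$, or if $\tau$ and $\tau'$ lie in the same block, the first event implies the second. Otherwise the events are independent, and the second has probability at least $1-1/M$. Thus each hop of the timetable pays with conditional probability at least $(1-1/M)/M^2$.

By (2), the payment is at least $(1-1/M)^2(1-M^{-8})$, except with probability $e^{-M^2\sigma_i}$. Take a union bound over timetables and sum over nodes and arrival slots. The expected number of exceptions is at most

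$$nTm^2(eM^8)^{\sigma_i}e^{-M^2\sigma_i}=o(n),$$

since $m\le2T$ and $\ln T\le\sigma_i/M$. ∎

**Lemma 4.** *Apart from $o(nC)$ packets in expectation, every delivered $A$-packet pays at least $1-o(1)$.*

*Proof.* We show that a packet with start $a$ pays at least $(1-o(1))/K$ in the $i$-toll slots on track $i$, in each of two cases.

*The packet is late: $a\ge Z_i$.* Since $a\le km$, (F3) applies to the body. As $K$ divides both $m$ and $Z_i$, the body uses track $i$ in exactly $Z_i/K$ of the $i$-toll slots. For $i=0$, it pays $1/K$.

For $i\ge1$, fix the first butterfly node, the phase and the start. These determine the body, so the $Z_i/K$ cells concerned are traps independently with probability $M^{-2}$. By (2), the payment is at least $(1-1/M)/K$, except with probability $e^{-M^2\sigma_i}$.

There are $nKT$ such triples. Each is used by at most $C$ delivered packets, since they share their first butterfly link in the same slot. The expected number of exceptions is at most $nKTCe^{-M^2\sigma_i}=o(nC)$.

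*The packet is early: $i\ge1$ and $a<Z_{i-1}$.* This is the only place where we use the learner's ignorance of the rates.

Condition on the learner's coins, the marks, all arrival indicators, the states of all $i'$-cells with $i'\ne i$, and the exposed $i$-cells with their states. The exposed cells can be found by following the relevant routes one hop at a time, and each query is determined by the earlier answers. So the unexposed marked $i$-cells are still traps independently with probability $1/M$.

The conditioning determines everything the learner has seen by slot $a-1$. It therefore determines the packet's walk.

Consider the hops counted in the third condition of admissibility. Hop $m+\tau$ occurs in slot $m+\tau+a$. Discard it if $\tau+a$ lies outside the block of $\tau$. This discards at most $aZ_i/b_i\le Z_i/M^2$ hops and leaves

$$\nu\ge\Big(1-\frac{K+2}M\Big)\frac{Z_i}{KM}.$$

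The remaining hops use track $i$ in $i$-toll slots, and their tolls are governed by distinct marked cells. A hop pays surely if its cell is exposed, and independently with probability $1/M$ otherwise. By (2), the walk costs at least

$$\Big(1-\frac1M\Big)\frac\nu M\cdot\frac{M^2}{Z_i}\ge\frac{1-o(1)}K,$$

except with probability $e^{-M^2\sigma_i}$. Summing over the at most $nKTC$ arriving $A$-packets again gives $o(nC)$ exceptions. This count includes packets that are later dropped, so selective dropping does not affect the bound.

*Combining the cases.* If $a\ge Z$, the packet is late on all $K$ tracks. If $a<Z$, it is late or early on every track except the one with $Z_{i-1}\le a<Z_i$, where $Z_{-1}=0$. Its body then contains slot $Z$, so (T3) supplies the missing $1/K$. ∎

*Proof of Theorem 1.* By (3) and Lemmas 3 and 4, the expected number of delivered packets is at most $(1+o(1))(kK+1)nC$.

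Suppose that, for every configuration of the marks, some learner had ratio greater than $\frac{kK+1}{(k+1)K}+\eta$. Averaging these guarantees over the cells and applying Lemma 2 would contradict this bound for large $M$. So some configuration of the marks gives the required network. ∎

### 4.2 Proof of Theorem 2

We analyze both variants of Algorithm 1 together, using these parameters.

| Variant | $\kappa$ | $\Delta$ | Target $V$ |
|---|---|---|---|
| General | $\min\{H,\sigma+1\}$ | $LH$ | $W(T-S+1)$ |
| Stationary | $1$ | $L$ | $\frac T{T+d_{\max}}W(T)$ |

A plan uses at most $\Delta$ resources and at most $\kappa$ units of each. For the bound $\sigma+1$, note that type $j$ can cross a link $(u,v)$ only at ages between $\mathrm{dist}(s_j,u)$ and $d_j-\mathrm{dist}(v,z_j)$. There are at most $\sigma+1$ such ages.

Assume $C_{\min}\ge c\kappa\epsilon^{-2}\ln(\Delta/\epsilon)$ for a large constant $c$. Steps 1 and 2 show that the algorithm earns at least $(1-5\epsilon)V$. Step 3 compares $V$ with $W(T)$.

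**Step 1. The rehearsal is profitable.** Call request $(j,s)$ *present* if $a_j^s=1$. Fix an optimal offline rule for the arrival slots $[S,T]$. Let $x_{j,t}$ be the law of its decision for a type-$j$ packet, given that one arrives in slot $t$.

For the analysis, draw a plan for each request, independently of everything else.

- In the general variant, draw the entry for each slot $t$ from $x_{j,t}$. Keep the plan with probability $1-2\epsilon$.
- In the stationary variant, draw $t$ uniformly from $[T]$ and repeat a decision drawn from $x_{j,t}$. Keep the plan with probability $(1-2\epsilon)T/(T+d_{\max})$. This is a form of the time averaging in [1, Lemma 2].

The plans of the present requests have expected profit $(1-2\epsilon)V$. They use at most $(1-2\epsilon)C_\ell$ of each resource in expectation. In the stationary variant, this holds because the offline rule uses link $\ell$ at most $(T+d_{\max})C_\ell$ times.

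Delete a plan if, on one of its resources, the other present requests use more than $(1-\epsilon)C_\ell-\kappa$. The remaining plans are feasible. We have $\kappa\le\epsilon C_\ell/2$, so Bernstein's inequality bounds the conditional probability of deleting a given plan by $\Delta e^{-\epsilon^2C_{\min}/(12\kappa)}\le\epsilon$.

The expected optimum of the packing instance is therefore at least $(1-3\epsilon)V$. By Lemma 1, the rehearsal has expected profit at least $(1-4\epsilon)V$.

**Step 2. The real traffic behaves like the rehearsal.** Condition on the order of the requests and on the coins of PACK. Reveal the arrivals in that order, with request $(j,s)$ revealing all $a_j^t$ for $t\equiv s\pmod S$.

The plan $\pi_{j,s}$ is determined before its own variables are revealed, and each of them has mean $\lambda_j$. So the expected weight of the admitted packets equals the expected profit of the rehearsal.

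To bound the drops, we use the following comparison, in the spirit of decoupling for tangent sequences [12]. It is proved in Appendix A.

**Lemma 5.** *Let $(X_u,Y_u)$ be a finite adapted sequence of pairs of integers in $[0,\kappa]$, such that $X_u$ and $Y_u$ have the same conditional mean given the past. Suppose $\sum_uY_u\le(1-\epsilon)C$ always, where $0<\epsilon<1/2$. Then $X=\sum_uX_u$ satisfies*

$$\mathbb E(X-C)^+\le\frac{5\kappa}\epsilon\,e^{-\epsilon^2C/(16\kappa)}\,\mathbb EX .$$

Fix a weight $w$ and a (link, slot) pair on link $\ell$, and consider only types of weight at least $w$. Let $X_u$ count the admitted packets of the $u$-th request whose route-schedules use this pair. Let $Y_u$ be the number of route-schedules in its plan that use the pair if the request is present, and zero otherwise.

These variables have the same conditional mean, and the budgets give $\sum_uY_u\le(1-\epsilon)C_\ell$ in both variants. Lemma 5 yields $\mathbb E(X-C_\ell)^+\le(\epsilon/L)\,\mathbb EX$.

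Heavier packets have priority, so at most $(X-C_\ell)^+$ packets of weight at least $w$ are dropped at this pair. Each route-schedule uses at most $L$ pairs. Summing over pairs, the expected number of such packets dropped is at most $\epsilon$ times the expected number admitted. Integrating over $w$ shows that the expected reward is at least $(1-5\epsilon)V$.

**Step 3. The cost of a late start.** The next lemma is also proved in Appendix A.

**Lemma 6.** *If $h\ge0$ is an integer and $T\ge(k-1)d_{\max}+(k+1)h$, then $W(T-h)\ge\frac k{k+1}W(T)$.*

*Proof of Theorem 2.* Run the algorithm with $\epsilon/5$ in place of $\epsilon$. The stationary variant gives (a). The general variant gives (b), by Lemma 6 with $h=S-1\le T/H$. Taking $H=T$, so that $S=1$, gives (c). ∎

### 4.3 Proof of Theorem 3

Since $\theta<k$, every sufficiently small $\eta$ eventually satisfies $(1+\eta)T/k\le d$. Also $C\ge\ln T$ eventually. If $C=d^{o(1)}$, Theorem 1 applies for every fixed $K$. If $C=o(d)$, it applies for $K=2$. This proves the upper bounds in (a) and (b).

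Since $\theta>k-1$, a large fixed $H$ eventually satisfies the horizon condition of Theorem 2(b). Its capacity condition eventually holds for every fixed $\epsilon$, because $L\le d+1$ and $C/\ln d\to\infty$. This proves the lower bounds. Part (c) follows from Theorem 2(c). ∎

## 5 Discussion

**The role of slack.** A rare flow that can wait may gather its packets and release them in one burst. It then fills links even though it was almost invisible in the first slots. The classes $B_i$ with $i\ge1$ exploit this. Theorem 2(c) shows that slack is necessary: without it, capacity $O(\epsilon^{-2}\log(LT/\epsilon))$ gives ratio $1-\epsilon$ at every horizon.

**Scope.** The lower bound is a worst case over networks and uses $2^{O(d_{\max})}$ nodes. We do not know whether it holds on networks of size polynomial in $d_{\max}$. Our results concern information, and we have not analyzed the running time of Algorithm 1.

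## 6 Conclusions

With end-to-end deadlines, unknown i.i.d. traffic is harder to schedule than known i.i.d. traffic. When $T/d$ tends to a non-integer $\theta$ and the capacity is $\omega(\log d)$ and $d^{o(1)}$, the optimal ratio tends to $\lceil\theta\rceil/(\lceil\theta\rceil+1)$. Removing the loss requires capacity linear in $d$, up to a logarithmic factor. The exact ratio remains open at integer $\theta$, and at capacity $d^\alpha$ for fixed $0<\alpha<1$.

## A Remaining Proofs

*Proof of Lemma 5.* Put

$$\delta=\frac\epsilon2,\qquad \alpha=\frac{\ln(1+\delta)}{2\kappa},\qquad \beta=-\frac{\ln(1-\delta)}{2\kappa}.$$

The arithmetic–geometric mean inequality and convexity give

$$e^{\alpha X_u-\beta Y_u}\le\tfrac12\big(e^{2\alpha X_u}+e^{-2\beta Y_u}\big)\le1+\frac\delta{2\kappa}(X_u-Y_u).$$

The left side therefore has conditional mean at most one.

On the event $X>0$, condition on the history through the first $u$ with $X_u>0$. Apply the preceding bound to all later terms, and use $\sum_uY_u\le(1-\epsilon)C$. The conditional mean of $e^{\alpha X}$ is then at most $e^{\alpha\kappa+\beta(1-\epsilon)C}$. Since $y^+\le e^{\alpha y-1}/\alpha$ and $\alpha\kappa\le1$,

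$$\mathbb E(X-C)^+\le\Pr[X>0]\;\alpha^{-1}e^{-(\alpha-(1-\epsilon)\beta)C}.$$

Finally, $\Pr[X>0]\le\mathbb EX$, $\alpha\ge\epsilon/(5\kappa)$, and

$$\alpha-(1-\epsilon)\beta\ge\frac{\delta-\delta^2/2-(1-2\delta)(\delta+\delta^2)}{2\kappa}\ge\frac{\epsilon^2}{16\kappa}.\qquad∎$$

*Proof of Lemma 6.* We delete a block of least value, as in the frame construction of [1, Appendix C.2]. Choose $k+1$ disjoint intervals of $[T]$: the first $h$ slots, the last $h$ slots, and $k-1$ intervals of length $d_{\max}+h$ between them.

Under an optimal offline rule, the packets arriving in one of these intervals contribute at most $W(T)/(k+1)$ in expectation. Reject those packets. If the interval is the first or the last, what remains is a schedule for $T-h$ arrival slots.

Otherwise the interval is $[u+1,u+d_{\max}+h]$ for some $u$. Shift the arrivals of $[1,u]$ and their route-schedules $h$ slots later. They finish by slot $u+h+d_{\max}$, before any later retained packet arrives, so the schedule remains feasible. The slots are i.i.d., so this defines an offline rule for the arrival slots $[h+1,T]$ with the same expected retained reward. ∎
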